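# Approximation Thresholds for Sound Feature Pruning in Learning for Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Chen, Trevizan and Thiébaux showed that soundly pruning as many redundant features as possible is NP-complete when redundancies and dependencies are arbitrary. We study how well this problem can be approximated in polynomial time. For Weisfeiler-Leman features of labelled graphs with $L\ge1$ iterations, the best ratio is exactly $L+1$, unless P = NP. For instance learning graphs and $L\ge2$, ratio $2\lfloor L/2\rfloor$ is achievable on every fixed planning domain, and each smaller constant is NP-hard on some fixed domain, even with one training state. For $N$ arbitrary features, ratio $N^{1-\varepsilon}$ is NP-hard. If NP has no randomised subexponential algorithms, the best ratio is $N/2^{(\log\log N)^{1+o(1)}}$ in general. Under the same assumption it is $N/2^{(\log N)^{1/2+o(1)}}$ when redundant sets have size at most a fixed $r\ge4$.

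## 1 Introduction

Learned search guidance for planning is often built on automatically generated features, such as Weisfeiler-Leman (WL) features [6, 17]. Many of these agree on all training states. They cannot be discarded independently, because a duplicate may be needed to compute another feature. Hao et al. [14] formalised the task of soundly discarding as many features as possible as MaxFeaturePrune, and their Theorem 4.4 states that it is NP-complete.

That theorem leaves two questions unanswered. Its reduction prescribes redundancies and dependencies freely, so it does not show that hard instances arise from the WL algorithm. It also concerns only exact solutions, so it does not say how much an efficient sound method must lose.

Our first contribution answers both questions for WL features. We give algorithms with constant approximation ratios and prove that the constants are optimal unless P = NP. The experiments in [14] use instance learning graphs (ILGs) with two and four iterations. For these settings, the optimal ratios over fixed domains are 2 and 4.

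Our second contribution shows that the unrestricted problem is far harder. Its approximability also depends on whether the redundant sets have bounded size. Table 1 collects the results.

| Features | Achievable ratio | Excluded ratio | Assumption |
|---|---|---|---|
| WL, labelled graphs, $L\ge1$ | $L+1$ | $L+1-\varepsilon$ | P ≠ NP |
| WL, ILGs of a fixed domain, $L=1$ | 1 | – | – |
| WL, ILGs of a fixed domain, $L\ge2$ | $2\lfloor L/2\rfloor$ | $2\lfloor L/2\rfloor-\varepsilon$ | P ≠ NP |
| Redundant sets of size $\le2$ | $N/2^{\Omega(\sqrt{\log N})}$ | $N^{1-\varepsilon}$ | P ≠ NP |
| Redundant sets of size $\le r$, fixed $r\ge4$ | $N/2^{\Omega(\sqrt{\log N})}$ | $N/2^{(\log N)^{1/2+\varepsilon}}$ | NP ⊄ BPTIME$(2^{\mathrm{polylog}\,n})$ |
| Arbitrary | $O(N/\log N)$ | $N/(\log N)^{(\log\log\log N)^{\kappa}}$ | NP ⊄ BPTIME$(2^{n^{o(1)}})$ |

**Table 1.** Polynomial-time approximability of MaxFeaturePrune with $N$ features. Here $\varepsilon>0$ is arbitrary and $\kappa$ is an absolute constant. The hard domain in the third row depends on $L$ and $\varepsilon$.

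Section 2 fixes notation and states the results we use. Sections 3 and 4 treat WL features and arbitrary features. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Background

This section defines the pruning problem and WL features, and lists four known hardness results. We write $[\![n]\!]=\{1,\dots,n\}$, and $\log$ has base 2.

### *2.1 Sound Feature Pruning*

An instance consists of a set $\mathbf C$ of $N$ features, an acyclic dependency relation on $\mathbf C$, and a partition of $\mathbf C$ into *blocks*. The blocks are the maximal redundant sets, that is, the classes of features that agree on every training state. For $X\subseteq\mathbf C$, let ${\uparrow}X$ consist of $X$ and all features that depend, directly or indirectly, on a member of $X$. We abbreviate ${\uparrow}\{c\}$ to ${\uparrow}c$.

**Definition 2.1.** A set $P\subseteq\mathbf C$ is *sound* if $P={\uparrow}P$ and no block is contained in $P$. MaxFeaturePrune asks for a sound set of maximum size, and this size is denoted by OPT. Features outside $P$ are *kept*.

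Hao et al. allow a feature to be removed when it is redundant and no remaining feature depends on it. Any sequence of such removals produces a sound set. Conversely, a sound set can be removed in this way by taking dependants first. The two formulations therefore agree.

An algorithm has *ratio* $\rho$ if it always returns a sound $P$ with $\mathrm{OPT}\le\rho|P|$. Ratios that depend on $N$ are understood for sufficiently large $N$.

### *2.2 WL Features for Planning*

We consider undirected graphs with node and edge labels. The level-0 colour $c^0(x)$ of a node is its label. For $l\in[\![L]\!]$, the level-$l$ colour $c^l(x)$ is the pair formed by $c^{l-1}(x)$ and the multiset of all $(c^{l-1}(y),\iota)$, taken over the edges $xy$ with their labels $\iota$. It *depends* on the level-$(l-1)$ colours in this expression.

We use two standard properties, both immediate by induction. The colour $c^l(x)$ is determined by the labelled subgraph within distance $l$ of $x$. It in turn determines the number of walks of length $l$ from $x$ to nodes with any given label.

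The features are the colours of levels $0,\dots,L$ that occur in the training graphs. The value of a feature on a graph is the number of nodes with that colour. We call $c^{l-1}(x)$ the *parent* of its *child* $c^l(x)$.

The ILG [6] of a state and a goal has one node for each object and one for each fact in the state or goal. All objects have the same label. A fact is labelled by its predicate and by whether it lies in the state, the goal, or both. For each argument position $i$, an edge labelled $i$ joins the fact to its $i$-th argument. Fixing a planning domain fixes the predicates and their arities.

### *2.3 Known Hardness Results*

**Theorem 2.2** (Dinur et al. [8]; this form is [12, Theorem 5]). *For every $\eta>0$ there are $k$ and $d$ for which the following is NP-hard. Given a $k$-uniform hypergraph with $n$ vertices and maximum degree at most $d$, decide whether its minimum vertex cover has size at most $\eta n$ or at least $(1-\eta)n$.*

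**Theorem 2.3** (Zuckerman [18]). *For every $\eta\in(0,1/2)$, it is NP-hard to decide whether an $n$-vertex graph has independence number at least $n^{1-\eta}$ or at most $n^\eta$.*

**Theorem 2.4** (from Khot and Saket [16, Theorem 1.1]). *For every $\gamma\in(0,1)$, 3SAT reduces in quasi-polynomial time to deciding whether an $n$-vertex 4-uniform hypergraph has independence number at least $n/3$ or at most $n/2^{(\log n)^{1-\gamma}}$.*

**Theorem 2.5** (Dinur, Harsha and Kindler [9, Theorem 1.4]). *There are constants $a\ge1$ and $\delta>0$ such that 3SAT instances of size $n$ have a non-adaptive PCP verifier with the following parameters. It uses $O(\log n)$ random bits and at most $(\log\log n)^a$ queries over an alphabet of size at most $n$. It has perfect completeness and soundness error at most $n^{-\delta}$.*

## 3 Pruning WL Features

We give the approximation algorithms in Section 3.1 and the matching lower bounds in Section 3.2.

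### *3.1 Approximation Algorithms*

For a sound set $P$, let $P^+$ be the set of features all of whose dependants lie in $P$. Note that $P\subseteq P^+$. We obtain $\mathrm{Fill}(P)$ from $P^+$ by deleting one member of $B\setminus P$ for each block $B\subseteq P^+$. This takes time linear in the size of the instance.

**Lemma 3.1.** *$\mathrm{Fill}(P)$ is sound, and $|\mathrm{Fill}(P)|\ge|P^*\cap P^+|$ for every sound $P^*$.*

*Proof.* Every set between $P$ and $P^+$ is closed under taking dependants, and $\mathrm{Fill}(P)$ contains no block by construction. The set $P^*$ also omits at least one member of each block contained in $P^+$. □

**Theorem 3.2.** *MaxFeaturePrune for WL features with $L\ge1$ iterations has a polynomial-time algorithm with ratio $L+1$. On ILGs of any fixed domain, it is solvable in polynomial time for $L=1$, and has a polynomial-time algorithm with ratio $2\lfloor L/2\rfloor$ for $L\ge2$.*

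*Proof.* Let $P^*$ be optimal. Each colour below level $L$ has a child, and different colours have different children. Since children depend on their parents, the number of level-$l$ colours in $P^*$ is non-decreasing in $l$. Every level-$L$ colour lies in $\emptyset^+$, so Lemma 3.1 gives $|\mathrm{Fill}(\emptyset)|\ge\mathrm{OPT}/(L+1)$.

Now consider ILGs. The monotonicity holds separately for object colours and fact colours. Call the level-0 colours and the level-1 fact colours *basic*. A level-1 fact colour is determined by the label of the fact, so a fixed domain has a bounded number of basic colours.

Let $D$ be the set of level-$L$ colours that are the only child of their parent. Such a colour is in the same block as its parent, and the parent is kept whenever the child is. Hence $P^*\cup D$ is sound, and optimality gives $D\subseteq P^*$.

The algorithm tries every set $X$ of basic colours for which $P={\uparrow}X\cup D$ is sound, and returns the largest $\mathrm{Fill}(P)$. Consider the trial in which $X$ is the set of basic colours in $P^*$. Then $P\subseteq P^*$ is sound, and $P^+$ contains $X$ and all of level $L$. For $L=1$ this means $P^*\subseteq P^+$, so the output is optimal.

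For $L\ge2$, let $f$ and $p$ count the level-$L$ fact and object colours in $P^*$. We have $|\mathrm{Fill}(P)|\ge|X|+f+p$ and $\mathrm{OPT}\le|X|+L(f+p)$. This settles even $L$.

For odd $L\ge3$, we claim that $c^l(x)$ determines $c^{l+1}(x)$ when $x$ is a fact and $l$ is even, and when $x$ is an object and $l$ is odd. The case $l=0$ was noted above. For $l>0$, the colour $c^l(x)$ lists the level-$(l-1)$ colours of the neighbours of $x$. These neighbours are of the other kind, so induction determines their level-$l$ colours, and hence $c^{l+1}(x)$.

By the claim, every level-$L$ fact colour is in $D$. The dependants of a level-$(L-1)$ object colour are its children and some level-$L$ fact colours. If it has only one child, it therefore lies in $P^+$.

Let $a_1$ and $a_2$ count the level-$(L-1)$ object colours in $P^*$ with one child and with several children. Then $p\ge2a_2$, and

$$|\mathrm{Fill}(P)|\ge|X|+f+p+a_1,\qquad \mathrm{OPT}\le|X|+p+(L-1)(f+a_1+a_2).$$

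Since $L\ge3$, we have $(L-1)a_2\le(L-2)p$. Thus $\mathrm{OPT}\le(L-1)|\mathrm{Fill}(P)|$. □

### *3.2 Matching Lower Bounds*

A reduction to WL features cannot choose its blocks freely. A colour that does not split is redundant with its child, so keeping the colour of lower level would satisfy the block cheaply. We prevent this with two distant markers. Only one node sees both of them, and it does so only in the last iteration.

**Definition 3.3** (Gadget Family). Fix $M\ge1$ and $l_0\in\{0,1,2\}$ with $l_0<L$. A *gadget family* consists of graphs $T(v,\alpha,\beta)$, called *templates*, and $A(y)$, called *anchors*. They are indexed by positive integers and constructible in time polynomial in these integers. Each template has a *root* with distinguished neighbours $f_1,\dots,f_M$. We require:

1. The level-$L$ colour of the root of a template, its *root colour*, occurs at no other node of the family.
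2. Every other colour of $T(v,\alpha,\beta)$ occurs in $T(v,\alpha',\beta)$ for all $\alpha'$, or in $T(v,\alpha,\beta')$ for all $\beta'$.
3. For $l\ge l_0$, the colour $c^l(f_j)$ in $T(v,\alpha,\beta)$ occurs exactly at the nodes $f_j$ of the templates $T(v,\cdot,\cdot)$. These are the *payload colours* of $v$. For $l<l_0$, the colour $c^l(f_j)$ is determined by $j$ and $l$.
4. Each anchor has a colour that occurs at exactly one node of the family.
5. In each template or anchor, the nodes other than the $f_j$ carry at most $b=(L+1)(2L+5)$ colours in total.

**Proposition 3.4.** *For every $M$ there are gadget families consisting of:*

- *(I) labelled trees, with $l_0=0$, for $L\ge1$;*
- *(II) ILGs, with $l_0=1$, for even $L\ge2$;*
- *(III) ILGs, with $l_0=2$, for odd $L\ge3$.*

*In (II) and (III), the predicates depend only on $M$.*

*Proof.* Every template has two *arms* attached to the root. They end in *markers* that encode $\alpha$ and $\beta$.

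(I) The root has label `root`, and $f_j$ is a leaf labelled $(\mathtt{leaf},v,j)$. The arms are paths of $L$ edges whose inner nodes are labelled `arm`. Their end nodes are the markers, labelled $(\mathtt{mark}_1,\alpha)$ and $(\mathtt{mark}_2,\beta)$. All edges have the same label. The anchor $A(y)$ is a single node labelled $(\mathtt{anc},y)$.

In the other two families the goal is empty, so we only list the facts of the state. A first arm with $k$ links starting at an object $a_0$ consists of the facts $\mathtt{arm}_1(a_{i-1},a_i)$ for $i\in[\![k]\!]$ and a marker. The marker consists of the facts $\mathtt{mark}_1(a_k,u_i)$ and the fresh objects $u_i$, for $i\in[\![\alpha]\!]$. The second arm is built in the same way from $\mathtt{arm}_2$, $\mathtt{mark}_2$ and $\beta$. The anchor $A(y)$ has the facts $\mathtt{anc}(o,u_i)$ for $i\in[\![y]\!]$.

(II) The $f_j$ are objects, and the root is the fact $\mathtt{root}(f_1,\dots,f_M,a,a')$. We add the facts $\mathtt{id}(f_1,\dots,f_M,w_i)$ for $i\in[\![v]\!]$. The arms start at $a$ and $a'$ and have $(L-2)/2$ links.

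(III) The root is an object $o$, and $f_j$ is the fact $\mathtt{leaf}_j(o)$. We add the facts $\mathtt{id}(o,w_i)$ for $i\in[\![v]\!]$. Both arms start at $o$ and have $(L-1)/2$ links.

We verify the conditions for all three families together. Each marker is at distance exactly $L$ from the root, and the root separates each arm from the rest of the template. Every other node is therefore at distance more than $L$ from at least one marker, and its colours are unaffected by changing that marker. The colours of the root below level $L$ are unaffected by both markers. This proves condition 2.

The same argument shows that the colours of $f_j$ do not depend on $\alpha$ or $\beta$. Its level-$l_0$ colour identifies the node as $f_j$ and determines $v$:

- in (I), through its label;
- in (II), through its edges labelled $j$ to one `root` fact and $v$ `id` facts;
- in (III), through its predicate and the level-1 colour of $o$.

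Colours of higher level retain this information, and those of lower level do not involve $v$. This proves condition 3.

Roots are recognised by their label in (I) and (II), and by having a $\mathtt{leaf}_1$ neighbour in (III). A root colour determines $v$ because $L-1\ge l_0$. It determines $\alpha$ and $\beta$ through the walks of length $L$ that end at a marker label. This proves condition 1.

For condition 4, take the label of the anchor in (I) and the level-1 colour of its object $o$ otherwise.

Finally, the nodes of a template other than the $f_j$ form at most $2L+5$ orbits under automorphisms. There is one for the root, at most $L+1$ per arm, and at most two for the `id` facts and the $w_i$. An anchor has at most three orbits. Each orbit carries $L+1$ colours, which proves condition 5. □

**Theorem 3.5.** *Let $\varepsilon\in(0,1)$.*

*(a) For every $L\ge1$, approximating MaxFeaturePrune for WL features with $L$ iterations within $L+1-\varepsilon$ is NP-hard, even when the training set is one labelled forest.*

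*(b) For every $L\ge2$, there is a planning domain on whose ILGs approximating it within $2\lfloor L/2\rfloor-\varepsilon$ is NP-hard, even with one training state.*

*Proof.* Take the appropriate family from Proposition 3.4 and put $\lambda=L+1-l_0$. This equals $L+1$ in (I), and $2\lfloor L/2\rfloor$ in (II) and (III). The constants $\eta$ and $M$ are chosen at the end.

Start from a hypergraph as in Theorem 2.2, with vertex set $[\![n]\!]$ and edges $e_1,\dots,e_m$. We may assume that at most $\eta n$ vertices are isolated. Otherwise there is a cover of size less than $(1-\eta)n$, and the answer is known.

*Construction.* The *tags* of $e_i$ are the four pairs in $\{2i-1,2i\}^2$. Give the $4m$ tags distinct integer weights $x_\tau$ with $4m<x_\tau\le8m$. Let $\mathbf G_0$ be the disjoint union of $x_\tau$ copies of $T(v,\tau)$, over all edges $e_i$, all tags $\tau$ of $e_i$, and all $v\in e_i$.

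By condition 1, the root colour of $T(v,\tau)$ has count $x_\tau$ in $\mathbf G_0$. By condition 2, every other colour occurs in at least two of the templates used, so its count exceeds $8m$.

For each number $y>8m$ that is the count of some colour in $\mathbf G_0$, add $y$ copies of $A(y)$. The result is the training graph $\mathbf G$, which has polynomial size. It is a forest in (I). In (II) and (III), it is the ILG of one state, with separate objects for each copy.

Two colours are redundant exactly when their counts in $\mathbf G$ agree. Colours occurring in anchors have counts above $8m$. Hence, for each tag $\tau$ of $e_i$, the root colours of $T(v,\tau)$ for $v\in e_i$ form a block $B_\tau$.

*Number of colours.* Each non-isolated vertex has $\lambda M$ payload colours, all with the same count. At most $4dn$ different templates are used, so $\mathbf G_0$ has at most $2M+4bdn$ other colours. At most $n+2M+4bdn$ different anchors are therefore used. It follows that $\mathbf G$ has at most $C(n+M)$ non-payload colours, where $C$ depends only on $L$ and $d$.

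*Small cover.* Let $X$ be a vertex cover of size at most $\eta n$. Keep all colours of the anchors in $\mathbf G$ and of the templates in $\mathbf G$ with $v\in X$. Since we keep all colours of whole components, everything a kept colour depends on is kept. Each $B_\tau$ has a kept member because $X$ is a cover.

Take a colour in any other block. If it occurs in an anchor, it is kept. If not, it has the same count $y>8m$ in $\mathbf G$ as in $\mathbf G_0$. Its block then contains the kept colour of $A(y)$ given by condition 4.

The pruned set is thus sound. It contains all payload colours of vertices outside $X$, so

$$\mathrm{OPT}\ge(1-2\eta)\lambda Mn.$$

*No small cover.* Suppose that every cover has size at least $(1-\eta)n$, and take any sound set. Let $X$ be the set of vertices $v$ for which some root colour is kept. Every $B_\tau$ has a kept member, so $X$ is a cover.

A root colour of $v$ depends on $c^{L-1}(f_j)$ for all $j$. Keeping it therefore keeps every payload colour of $v$ below level $L$. At most $M$ payload colours are pruned for each $v\in X$, and

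$$\mathrm{OPT}\le Mn+\eta\lambda Mn+C(n+M).$$

The quotient of the two bounds is

$$\frac{(1-2\eta)\lambda}{1+\eta\lambda+C/M+C/n}.$$

Choose $\eta$ small, which fixes $d$ and $C$, and then choose $M$ large. The quotient then exceeds $\lambda-\varepsilon$ for all large $n$. Since $M$ does not depend on the input, neither does the domain. □

In particular, one iteration is tractable on ILGs of every fixed domain, whereas two iterations are NP-hard on some fixed domain.

## 4 Pruning Arbitrary Features

We now turn to the setting of [14, Theorem 4.4], where blocks and dependencies are arbitrary. Section 4.1 gives algorithms and Section 4.2 gives lower bounds.

### *4.1 Approximation Algorithms*

The first algorithm is an application of Halldórsson's partitioning method [13].

**Proposition 4.1.** *MaxFeaturePrune has a polynomial-time algorithm with ratio $O(N/\log N)$.*

*Proof.* Split $\mathbf C$ into $k=O(N/\log N)$ parts of size at most $\lceil\log N\rceil$. Test ${\uparrow}X$ for every subset $X$ of every part, and return the largest sound set found. Some part meets an optimal $P^*$ in a set $X$ with $|X|\ge\mathrm{OPT}/k$. For this $X$, the set ${\uparrow}X\subseteq P^*$ is sound. □

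With bounded blocks we can do much better. The algorithm either finds a large sound set, or finds a set of features of which only a small fraction can be pruned together.

**Lemma 4.2.** *Let $r\ge2$ and $K\ge1$ be integers, let $R=4rK^2$, and suppose that all blocks have size at most $r$. Let $W$ be a set of $R^i$ features such that ${\uparrow}c$ is sound and $|{\uparrow}c|<K$ for each $c\in W$. In polynomial time we can find one of the following:*

- *a sound set of size at least $K$;*
- *a set $Q\subseteq W$ of size $r^i$ with $|Q\cap P|\le(r-1)^i$ for every sound $P$.*

*Proof.* For $i=0$, take $Q=W$. For $i\ge1$, define $W_e=\{c\in W\mid e\in{\uparrow}c\}$ for each feature $e$. There are two cases.

Suppose first that every block $B$ has a member $e_B$ with $|W_{e_B}|<|W|/(4K^2)$. For distinct $c,c'\in W$, draw an arc from $c$ to $c'$ if $e_B\in{\uparrow}c$ for some block $B$ that meets ${\uparrow}c'$. Fewer than $K$ blocks meet ${\uparrow}c'$, so all in-degrees are below $|W|/(4K)$.

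The underlying undirected graph has average degree below $|W|/(2K)$. By Turán's bound, the minimum-degree greedy algorithm finds an independent set $I$ with

$$|I|\ge\frac{|W|}{|W|/(2K)+1}\ge K,$$

where we used $|W|\ge2K$.

We claim that ${\uparrow}I$ is sound. If it contained a block $B$, then $e_B\in{\uparrow}c$ for some $c\in I$. As ${\uparrow}c$ is sound, $B$ would also meet ${\uparrow}c'$ for another $c'\in I$. This gives an arc inside $I$, a contradiction.

In the second case, some block $B$ has $|W_e|\ge|W|/(4K^2)=rR^{i-1}$ for all $e\in B$. List its members as $e_1,\dots,e_r$, with repetitions if necessary. Greedily choose disjoint sets $W_j\subseteq W_{e_j}$ of size $R^{i-1}$, and recurse on each. If a call returns a sound set, return it. Otherwise return the union $Q$ of the $r$ sets obtained.

A sound set $P$ omits some $e_j$, and is then disjoint from $W_{e_j}$. Hence $|Q\cap P|\le(r-1)(r-1)^{i-1}$. There are at most $2r^i\le2N$ calls in total. □

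**Theorem 4.3.** *For fixed $r\ge2$, MaxFeaturePrune with blocks of size at most $r$ has a deterministic polynomial-time algorithm with ratio $N/2^{0.8\sqrt{(\log N)/r}}$.*

*Proof.* Put $K=\lceil2^{0.8\sqrt{(\log N)/r}}\rceil$, $R=4rK^2$ and $i=\lceil r\ln(2K)\rceil$. Then $(1-1/r)^i\le1/(2K)$. Also

$$\log(2KR^i)=(1.28\ln2+o(1))\log N,$$

and $1.28\ln2<0.89$. Thus $R^i\le N/(2K)$ for large $N$.

Any sound set of size at least $K$ achieves ratio $N/K$, so we stop if we find one. Let $U$ be the set of features $c$ with ${\uparrow}c$ sound. Every sound set lies in $U$. We may assume that $U\ne\emptyset$ and that $|{\uparrow}c|<K$ for all $c\in U$.

While $U$ has at least $R^i$ unmarked features, apply Lemma 4.2 to $R^i$ of them and mark the resulting set $Q$. The marked sets are disjoint. If the loop ends without finding a sound set of size at least $K$, then

$$\mathrm{OPT}\le(1-1/r)^iN+R^i\le N/K.$$

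In that case ${\uparrow}c$ achieves ratio $N/K$ for any $c\in U$. □

### *4.2 Lower Bounds*

Our three remaining reductions pass through the same intermediate problem.

**Definition 4.4** (Selection System). A *selection system* has a finite set $\Omega$ of points and a nonempty set $H$ of options, partitioned into groups. Each option *covers* a subset of $\Omega$. A *selection* picks one option per group. The *value* of the system is the largest fraction of points that a selection leaves uncovered.

A hypergraph gives a selection system whose points are its vertices. Each edge $e$ has a group with one option for each $v\in e$, and this option covers only $v$. The value is the independence number divided by the number of vertices.

Given a system and a list of $m$ tuples in $\Omega^t$, we build a pruning instance with $N=|H|+2m+1$ features:

- The features are the options, two features $p_i,p_i'$ for each $i\in[\![m]\!]$, and one feature $z$.
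- The blocks are the groups, the pairs $\{p_i,p_i'\}$, and $\{z\}$.
- The feature $z$ depends on every $p_i'$. An option depends on $p_i$ if it covers an entry of the $i$-th tuple.

As in the reduction of [14], every chain of dependencies has length one.

Let $u$ be the largest number of listed tuples that a selection leaves entirely uncovered. Every sound pruning keeps $z$, all $p_i'$, the options of some selection, and the $p_i$ on which those options depend. Keeping exactly these features is sound. Therefore

$$u\le\mathrm{OPT}\le u+|H|.\tag{1}$$

**Theorem 4.5.** *For every $\varepsilon\in(0,1)$, approximating MaxFeaturePrune within $N^{1-\varepsilon}$ is NP-hard, even with blocks of size at most two.*

*Proof.* Apply Theorem 2.3 with $\eta=\varepsilon/3$, and let $t=\lceil2/\eta\rceil$. Take the system of the graph and list all $n^t$ tuples. Then $|H|\le n^2$ and $N\le3n^t$, and $u$ is the $t$-th power of the independence number. By (1), OPT is either at least $n^{t(1-\eta)}$ or at most $2n^{t\eta}$. The quotient exceeds $N^{1-\varepsilon}$ for large $n$. □

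For the sharper bounds we list only a random sample of the tuples.

**Lemma 4.6.** *Suppose that a system has value at least $c$ or at most $s$, where $0<s<c\le1$. Put $\Lambda=36|H|/c^t$, and suppose that $2\Lambda\le m\le s^{-t}$. Build the instance from $m$ independent uniform tuples. Then $2m<N\le3m$, and any algorithm with ratio less than $N/\Lambda$ distinguishes the two cases with probability at least $15/16$.*

*Proof.* The bounds on $N$ follow from $m\ge72|H|$.

Suppose that the value is at most $s$. A fixed selection leaves at least $j$ tuples uncovered with probability at most $(ms^t)^j/j!\le2^{1-j}$. Take $j=|H|+5$ and a union bound over the at most $2^{|H|}$ selections. With probability at least $15/16$ we have $u\le|H|+4$, and then (1) gives $\mathrm{OPT}\le6|H|$.

Suppose instead that the value is at least $c$. The number of tuples left uncovered by a best selection is binomial with mean at least $c^tm\ge64$. By Chebyshev's inequality, it is at least $c^tm/2$ with probability at least $15/16$. The algorithm then returns more than $(c^tm/2)\Lambda/N\ge6|H|$ features. □

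**Theorem 4.7.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, MaxFeaturePrune with blocks of size at most four has no polynomial-time algorithm with ratio $N/2^{(\log N)^{1/2+\varepsilon}}$.*

*Proof.* Choose $\gamma\in(0,1)$ with $1/(2-\gamma)<1/2+\varepsilon$, and take the system of the hypergraph from Theorem 2.4. Its groups have size four, and $|H|\le4n^4$. Set

$$c=\tfrac13,\qquad s=2^{-(\log n)^{1-\gamma}},\qquad t=\lceil\log n\rceil,\qquad m=2^{\lfloor(\log n)^{2-\gamma}\rfloor}.$$

Then $\Lambda=n^{O(1)}$, so Lemma 4.6 applies for large $n$. Since $\log N\ge(\log n)^{2-\gamma}$, we have

$$\log\Lambda=O\big((\log N)^{1/(2-\gamma)}\big)<(\log N)^{1/2+\varepsilon}$$

for large $n$. The stated ratio is thus less than $N/\Lambda$. As $N$ is quasi-polynomial in $n$, an algorithm with this ratio would decide 3SAT in randomised quasi-polynomial time. □

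Without a bound on the blocks, the saving of $\log N$ in Proposition 4.1 can hardly be increased.

**Theorem 4.8.** *There is a constant $\kappa$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{n^{o(1)}})$, MaxFeaturePrune has no polynomial-time algorithm with ratio*

$$N/(\log N)^{(\log\log\log N)^{\kappa}}.$$

*Proof.* Take the verifier of Theorem 2.5, with an alphabet $\Sigma$ of size $A\ge2$. By repeating queries, we may assume that it makes exactly $q=\lceil(\log\log n)^a\rceil$ of them. Put $g=n^{\delta/q}$.

A *view* for a random string $\omega$ is an accepting assignment to the positions queried on $\omega$. If some $\omega$ has no view, the formula is unsatisfiable and we stop. Otherwise we form one group for each $\omega$, whose options are its views.

The points are the triples $(\omega,j,\sigma)$ with $j\in[\![q]\!]$ and $\sigma\in\Sigma$. A view from any group covers $(\omega,j,\sigma)$ if it assigns $\sigma$ to the $j$-th position queried on $\omega$. We have $|H|\le n^{O(1)}A^q=g^{O(q^2)}$.

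If the formula is satisfiable, select the views of a correct proof. Exactly one $\sigma$ is covered for each pair $(\omega,j)$. The value is therefore at least $c=1-1/A$.

Suppose that the formula is unsatisfiable, and fix any selection. For each queried position, form the list of symbols that the selected views assign to it. Let $\ell_\omega$ be the mean list size over the $q$ queries of $\omega$, and let $\ell=\mathbb E_\omega[\ell_\omega]$. The selection covers a fraction $\ell/A$ of the points.

Draw a proof by choosing independently and uniformly from each list. By the AM-GM inequality, it agrees with the selected view of $\omega$ with probability at least $\ell_\omega^{-q}$. Repeated positions can only increase this probability. Soundness of the verifier and Jensen's inequality give

$$n^{-\delta}\ge\mathbb E_\omega[\ell_\omega^{-q}]\ge\ell^{-q}.$$

Hence $\ell\ge g$, and the value is at most $1-g/A\le s$, where $s=2^{-g/A}$.

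Set $t=A$ and $m=2^{\lfloor g\rfloor}$. Then $c^t\ge1/4$ and $\Lambda=g^{O(q^2)}$. Since $g$ grows faster than every power of $\log n$, we have $2\Lambda\le m\le s^{-t}$ for large $n$. Lemma 4.6 applies and gives $g\le\log N\le g+2$.

It follows that $\log\log\log N=(1+o(1))\log\log n$. With $\kappa=2a+1$ we obtain

$$\Lambda<(\log N)^{(\log\log\log N)^\kappa}$$

for large $n$. An algorithm with the stated ratio would therefore decide 3SAT with bounded error in time $2^{O(g)}=2^{n^{o(1)}}$. □

## 5 Related Work

The closest work is that of Hao et al. [14], who introduced MaxFeaturePrune, proved it NP-complete and solved it with MaxSAT. Representing each set of a hitting set instance by a block of alternatives is their idea, and Theorem 3.5 and Definition 4.4 build on it. Bonet et al. [2] prune duplicate features during generation, and Chen [5] evaluates pruning of WL features empirically. We know of no earlier approximation bounds for MaxFeaturePrune, and of no earlier hardness proof for its restriction to WL features.

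With respect to algorithms, Proposition 4.1 is a direct use of the method in [13]. The outer loop of Theorem 4.3 follows the subgraph removal scheme of Boppana and Halldórsson [3]. The recursion in Lemma 4.2 is in the spirit of the Ramsey arguments of Erdős and Hajnal [11].

Our lower bounds rest on the theorems in Section 2.3. Sampling tuples is the randomised product technique of Berman and Schnitger [1]. Khot and Ponnuswami [15] used such products to show that independent set is hard to approximate within $n/2^{(\log n)^{3/4+\varepsilon}}$, under the assumption of Theorem 4.7. The list argument in Theorem 4.8 follows Dinur and Safra [10]. Minimising the number of covered points in a selection system is a form of Red-Blue Set Cover [4, 7], whereas we maximise the complement.

## 6 Conclusion and Future Work

We strengthened the NP-completeness of MaxFeaturePrune to upper and lower bounds on its approximability. Assuming P ≠ NP, the thresholds for WL features are exactly $L+1$ on labelled graphs and, for $L\ge2$, $2\lfloor L/2\rfloor$ on ILGs in the worst case over fixed domains. For arbitrary features, assuming that NP has no randomised subexponential algorithms, the best factor that can be saved over the trivial ratio $N$ is $2^{(\log\log N)^{1+o(1)}}$. It rises to $2^{(\log N)^{1/2+o(1)}}$ when blocks have size at most a fixed $r\ge4$.

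The domains in Theorem 3.5 are built for the reduction, and their arity or number of predicates grows as $\varepsilon$ shrinks. Particular benchmark domains may admit better ratios. We have also not determined the lower-order terms in Section 4, or proved a lower bound matching Theorem 4.3 for blocks of size two or three. Finally, our results are theoretical, and it would be useful to compare the algorithms of Theorem 3.2 with MaxSAT on large feature sets.
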